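# Compound Poisson bridges without convolutions: exact simulation and average cost under a majorant of the jump density

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiscale stochastic optimization, the nodes of a scenario lattice are joined by bridges of the uncertainty process. For jump models, this step has relied on jump laws with explicit convolution powers. We consider a compound Poisson process in $\mathbb R^d$ with $\lambda$ expected jumps, whose jump density lies under an integrable, radially nonincreasing majorant. No smoothness and no finite moments are assumed. We give an exact bridge sampler that uses only draws from the jump law, together with values and truncated moments of order at most two of the density and the majorant. If each such call counts as one operation, the expected running time, averaged over the law of the terminal value, is at most $C_dA^{2d-1}(1+\lambda)$. Here $A$ measures the fit of the majorant. It can be bounded uniformly in $\lambda$ for every bounded unimodal density on the line, and for every density whose majorant has a finite second moment. For these models, a bridge costs on average a bounded number of forward paths. An analogous result holds for $n$ independent, identically distributed vectors conditioned on their sum. For compound Poisson processes on the line, the linear dependence on $A$ cannot be improved, and the average over terminal values cannot be replaced by a supremum.

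**Keywords** Stochastic programming · Scenario generation · Compound Poisson bridge · Random walk bridge · Exact simulation · Heavy tails · Multiple time scales

## 1 Introduction

Simulation-based optimization uses sample paths of two kinds:

- *Forward paths.* Only the initial value is prescribed. For a compound Poisson process, one draws a Poisson number of jumps and adds them up.
- *Bridges.* The terminal value is prescribed as well. The jumps must add up to a given vector, which makes them dependent.

Bridges are the basic tool in the multiscale framework of Glanzer and Pflug [10]. Decisions are taken on a coarse scenario lattice, and path-dependent costs are evaluated along bridges between consecutive nodes. The scope of the framework therefore depends on which bridges can be simulated. This article asks for which jump models a bridge is as cheap as a forward path. Cases of interest include:

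- Insurance and inventory models with lognormal, Weibull or Pareto jump sizes.
- Jump densities fitted to data, which may have several modes, gaps or discontinuities.
- Markets in which several prices jump at the same time.

In such cases the convolution powers of the jump law are usually not explicit. The sampler in [10] uses explicit convolution powers and covers Normal, Exponential and Gamma jumps. Baptista, Hosseini and Hsu [3] proceed similarly for Merton's model. Bisection methods [1,9] need the densities of partial sums. One can avoid convolutions by letting a single jump close the gap and applying a rejection test [6]. With $\lambda$ jumps of finite variance in dimension $d$, this costs order $\lambda^{1+d/2}$ even for central terminal values. Linear-time methods are known for integer-valued problems with finite variance or special combinatorial structure [7,16]. Exact diffusion bridges are treated by Blanchet, Jin and Liu [5]. We know of no earlier exact method whose cost is linear uniformly over a nonparametric class of jump densities with arbitrary tails.

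Our starting point is another construction in [10]. For geometric Brownian motion, a forward path is turned into a bridge by adjusting its drift. Adjusting a parameter until a sample has a prescribed statistic is an idea of Engen and Lillegård [8]. As Lindqvist and Taraldsen [12] explain, it generally requires a correction by a random Jacobian, and the resulting weights need not be bounded. We steer a jump process by adding and deleting jumps, through the solution of a convex program. The Jacobian then averages to a *constant*, the determinant of a matrix of truncated moments. The steered path ends within a few jumps of the target, where one further jump can close the gap.

The article makes three contributions. The first is this steering identity (Theorem 2.1). The second is an exact bridge sampler for every jump density under an integrable, radially nonincreasing majorant, given draws, density values and truncated moments (Theorem 3.1). Its cost, averaged over the terminal value, is at most $C_dA^{2d-1}(1+\lambda)$. For instance, one can take $A\le2$ for every nonincreasing density on the half-line, whatever its tail. Under the same assumptions, the method extends to an added isotropic Brownian motion and, with exponent $2d+1$, to random walks (Corollary 3.1 and Theorem 3.2). The third contribution consists of lower bounds in dimension one, which show that both the factor $A$ and the averaging are needed (Theorem 3.3).

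Section 2 fixes the computational model and develops the steering procedure. Section 3 contains the samplers and the lower bounds. Section 4 discusses concrete jump laws and the use of the method on a lattice. Section 5 concludes.

## 2 Steering the terminal value of a jump process

We scale time so that consecutive decisions are taken at times $0$ and $1$. Let $X$ be a compound Poisson process in $\mathbb R^d$ with $X_0=0$, intensity $\lambda>0$ and jump density $f$. Put $\nu=\lambda f$, and use the same symbol for the measure $\nu(x)\,dx$. Let $B_r=\{x:|x|\le r\}$. Unless stated otherwise, $C$ and $\kappa$ denote positive finite constants that depend only on $d$ and may change from line to line.

### 2.1 Model and access to the jump law

**Definition 2.1** (*Hat*) A hat for $f$ is a nonincreasing function $g:(0,\infty)\to[0,\infty)$ such that $f(x)\le g(|x|)$ for all $x\neq0$ and $\|g\|_1:=\int g(|x|)\,dx<\infty$. Put
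$$
H(r)=\lambda\int\min\Big(1,\frac{|x|^2}{r^2}\Big)f(x)\,dx,\qquad
\hat H(r)=\lambda\int\min\Big(1,\frac{|x|^2}{r^2}\Big)g(|x|)\,dx,
$$
$$
A=\max\Big(1,\ \sup_{r>0}\frac{\hat H(r)}{1+H(r)}\Big),\qquad A_*=\sup_{r>0}\frac{\hat H(r)}{H(r)} .
$$

The function $H$ is a standard measure of the spread of a Lévy process; see Pruitt [14]. The quantity $A_*$ does not depend on $\lambda$. We have
$$
A\le A_*,\qquad A\le 1+\lambda\|g\|_1,\qquad \lambda\|g\|_1\le A(1+\lambda), \tag{1}
$$
where the last inequality follows by letting $r\to0$. In particular, $A$ is always finite.

**Definition 2.2** (*Access*) An algorithm may make the following calls:

1. Draw a jump from $f$.
2. Evaluate $f$ or $g$ at a point.
3. Evaluate the integral of $f(x)$, $xf(x)$, $xx^\top f(x)$ or $|x|^2g(|x|)$ over a ball $B_r$.

Each call costs one unit. So do uniform random numbers, real arithmetic, comparisons, and the functions $\exp$, $\log$ and $\lfloor\cdot\rfloor$.

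In this model a forward path has expected cost of order $1+\lambda$.

A *configuration* $\eta$ is a finite multiset of jump sizes. Write $N(\eta)$ for its cardinality, $S(\eta)$ for its sum, and $\sigma(\eta)^2=\sum_{x\in\eta}|x|^2$. Let $\mathbb P$ be the law of the Poisson configuration with intensity $\nu$. For $c\neq0$, define a measure on configurations by
$$
\mu_c(F)=\sum_{n\ge1}\frac{e^{-\lambda}}{n!}\int F(\{x_1,\dots,x_n\})\prod_{i=1}^n\nu(x_i)\,dx_1\cdots dx_{n-1},\qquad x_n:=c-\sum_{i<n}x_i .
$$
Its total mass $p(c)$ is the density of $X_1$ away from the origin. If $0<p(c)<\infty$, the *bridge to $c$* has jump sizes distributed as $\mu_c/p(c)$, placed at independent uniform times. The bridge to $0$ is the constant path, because of the atom of $X_1$ at $0$.

**Lemma 2.1** *Let $w(\eta,y)\ge0$ satisfy $\sum_{y\in\eta}w(\eta,y)=1$ whenever $S(\eta)=c$. Then, for measurable $F\ge0$,*
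$$
\mu_c(F)=\mathbb E\big[\nu(y)\,w(\eta,y)\,F(\eta)\big],\qquad\text{where }\ \xi\sim\mathbb P,\quad y=c-S(\xi),\quad \eta=\xi\cup\{y\}. \tag{2}
$$

*Proof* Insert $1=\sum_iw(\eta,x_i)$ in the definition of $\mu_c$. The measure $dx_1\cdots dx_{n-1}$ on $\{\sum x_i=c\}$ is invariant under permutations of all $n$ points. Hence each summand contributes as much as the one with $i=n$, and $n/n!=1/(n-1)!$. □

We call $y$ the *closing jump*. If $\xi$ is drawn from $\mathbb P$, then $y$ is typically far too large to be a plausible jump. The next construction removes this difficulty.

### 2.2 Pathwise construction by convex minimization

Fix $0<\ell\le R$. Let either $z(x)=x$ and $D=d$, or $z(x)=(x,\ell)$ and $D=d+1$. The second choice will be used for random walks. Let $a:B_R\to\mathbb R$ be measurable and put
$$
h_\theta(x)=a(x)+\theta\cdot z(x),\qquad\theta\in\mathbb R^D .
$$
Let $\Theta\subset\mathbb R^D$ be a Borel set such that $0<h_\theta<3$ on $B_R$ for all $\theta\in\Theta$. For such $\theta$, let $\mathbb P_\theta$ be the Poisson law with intensity $h_\theta\nu$ on $B_R$.

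**Algorithm 2.1** (*Steering towards a level $u\in\mathbb R^D$*)

1. Simulate three forward paths and keep their jumps in $B_R$. Give each jump $x$ an independent uniform mark $s\in(0,3)$. Call the resulting set of pairs $\Pi$.
2. Find the unique minimizer $\hat\theta\in\mathbb R^D$ of
$$
\frac{\ell^2}{2}|\theta|^2+\sum_{(x,s)\in\Pi}\big(h_\theta(x)-s\big)_+-u\cdot\theta . \tag{3}
$$
3. Put $\xi_\theta=\{x:(x,s)\in\Pi,\ s<h_\theta(x)\}$, and call $(x,s)$ *tight* at $\theta$ if $s=h_\theta(x)$. If $\hat\theta\in\Theta$ and every pair tight at $\hat\theta$ has $|x|\le\ell$, report success and return $(\hat\theta,\xi_{\hat\theta})$. Otherwise report failure.

Since the pairs $(x,s)$ have a density, the hyperplanes $\{\theta:h_\theta(x)=s\}$ are almost surely in general position. That is, any $k\le D$ of them have linearly independent normals, and no $D+1$ of them meet.

**Lemma 2.2** *Almost surely, the minimizer of (3) can be computed in $C(1+|\Pi|)$ operations.*

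This is an application of Megiddo's search technique [13], and the proof is in the Appendix. For $D=1$ it is essentially a weighted median computation.

**Theorem 2.1** *For every measurable $F\ge0$,*
$$
\int_{\mathbb R^D}\mathbb E\big[F(\hat\theta,\xi_{\hat\theta});\ \text{success}\big]\,du
=\det\Big(\ell^2I+\int_{B_\ell}zz^\top d\nu\Big)\int_\Theta\mathbb E_\theta\big[F(\theta,\xi)\big]\,d\theta . \tag{4}
$$
*Moreover, in case of success,*
$$
\Big|u-\sum_{x\in\xi_{\hat\theta}}z(x)\Big|\le\ell^2|\hat\theta|+D\sup_{B_\ell}|z| . \tag{5}
$$

*Proof* The optimality condition for (3) says that $\hat\theta=\theta$ if and only if
$$
u=\ell^2\theta+\sum_{x\in\xi_\theta}z(x)+Z\alpha\quad\text{for some }\alpha\in[0,1]^k. \tag{6}
$$
Here the columns of $Z$ are the vectors $z(x)$ of the $k\le D$ pairs that are tight at $\theta$. This proves (5).

Fix $\Pi$ and a subset $T\subset\Pi$ of $k\le D$ pairs, with matrix $Z$. Let $E_T$ be the affine subspace on which all pairs of $T$ are tight. It has dimension $D-k$ and is orthogonal to the columns of $Z$. Outside a null subset of $E_T$, no other pair is tight and $\xi_\theta$ is locally constant.

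The level $u$ determines $\theta$, and then $\alpha$. Thus (6) parametrizes injectively the levels whose tight set is $T$. The parametrization is piecewise affine on $E_T\times[0,1]^k$, with Jacobian $\ell^{2(D-k)}\det(Z^\top Z)^{1/2}$. The left side of (4) therefore equals
$$
\sum_{k=0}^D\ell^{2(D-k)}\,\mathbb E\sum_{T}\det(Z^\top Z)^{1/2}\int_{E_T\cap\Theta}F(\theta,\xi_\theta)\,\mathcal H^{D-k}(d\theta),
$$
where $T$ runs over the $k$-element subsets of $\Pi$ whose jumps lie in $B_\ell$, and $\mathcal H$ denotes Hausdorff measure.

The set $\Pi$ is a Poisson process with intensity $\nu(x)\,dx\,ds$ on $B_R\times(0,3)$. By the multivariate Mecke formula [11, Theorem 4.4], the expected sum over $T$ equals $1/k!$ times the integral over $k$ pairs $(x_i,s_i)$ added to $\Pi$. On $E_T$ these pairs are tight, so they do not belong to $\xi_\theta$. Hence $F(\theta,\xi_\theta)$ has expectation $\mathbb E_\theta F(\theta,\xi)$.

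Now integrate over the marks. The subspaces $E_T$ are the level sets of the affine map $\theta\mapsto(h_\theta(x_i))_{i\le k}$, which sends $\Theta$ into $(0,3)^k$. The coarea formula turns the integrals over the marks and over $E_T\cap\Theta$ into $\det(Z^\top Z)^{1/2}$ times an integral over $\Theta$. We obtain $\int_\Theta\mathbb E_\theta F\,d\theta$ multiplied by
$$
\sum_{k=0}^D\frac{\ell^{2(D-k)}}{k!}\int_{B_\ell^k}\det(Z^\top Z)\,d\nu^{\otimes k}.
$$
By the Cauchy–Binet formula and its integral form, $1/k!$ times the last integral is the sum of the principal $k\times k$ minors of $\int_{B_\ell}zz^\top d\nu$. The whole sum is thus the determinant in (4). □

*Remark* For Brownian motion, changing the drift moves the terminal value at a deterministic speed. This is what makes the construction in [10, Proposition 3.1] exact. Theorem 2.1 is a counterpart for jump processes: the terminal value moves in random steps, but their mean volume depends neither on $\theta$ nor on the current configuration. The proof is a computation of Kac–Rice type, as used for the densities of minimum contrast estimators [15].

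## 3 Exact simulation of bridge processes

Let $\mu$ be a measure on configurations. A *trial for $\mu$ with constant $q$* is a random procedure that returns either nothing or a configuration, and whose output lies in any given set $E$ with probability $\mu(E)/q$. We split $\mu_c$ into a few parts and construct a trial for each.

### 3.1 Compound Poisson bridges

Fix $c\neq0$ and put $n_0=\lceil4\lambda\rceil+2d+6$. A number is *dyadic* if it has the form $2^k$ with $k\in\mathbb Z$.

**I: Choice of the closing jump.** A configuration $\eta$ with sum $c$ is called *long* if $N(\eta)>n_0$. It is called *wide* if it is not long and $\sigma(\eta)>n_0^2|c|$. Otherwise it is called *regular*.

For long and wide configurations, let $w(\eta,\cdot)$ be uniform on the jumps of largest norm. This is the device of Asmussen and Kroese [2].

For a regular configuration, let $R$ be the dyadic number with $R/2<\sigma(\eta)\le R$. For $y\in\eta$, let $\ell$ be the dyadic number with $\ell/2<|y|\le\ell$. Call $y$ *eligible* if
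$$
\sum_{x\in\eta,\ |x|\le\ell}|x|^2\ge\tfrac12\sigma(\eta)^2 . \tag{7}
$$
Let $w(\eta,y)$ be proportional to $|y|^2$ on the eligible jumps, and zero on the others. The ineligible jumps carry less than half of $\sigma(\eta)^2$, so
$$
w(\eta,y)\le 8\ell^2/R^2 . \tag{8}
$$

A pair $(\eta,y)$ with $w(\eta,y)>0$ now has one of the *types* long, wide or $(R,\ell)$. In the regular case, $|c|\le\sqrt{n_0}\,R$, and (7) gives $n_0\ell^2\ge R^2/8$. Hence only the $O(\log^2n_0)$ dyadic pairs with
$$
|c|/n_0\le R\le2n_0^2|c|,\qquad R/n_0\le\ell\le R \tag{9}
$$
can occur. Restricting the expectation in (2) to pairs of type $\tau$ defines a measure $\mu_c^\tau$, and $\mu_c=\sum_\tau\mu_c^\tau$.

**II: Trials for regular configurations.** Fix $(R,\ell)$ and put
$$
b_R=\int_{B_R}x\,d\nu,\qquad V=\int_{B_\ell}xx^\top d\nu,\qquad\rho^2=\ell^2+\operatorname{tr}V .
$$
We use Algorithm 2.1 with $z(x)=x$ and
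$$
h_\theta(x)=1+\theta\cdot x-\frac{|x|^2}{2R^2}+\frac{|x|^2}{\rho^2}\mathbf 1_{\{|x|\le\ell\}} . \tag{10}
$$
Let $v$ be a unit vector with $v\cdot(c-b_R)=|c-b_R|$. Let $\Theta$ be the ball with center $3v/(16R)$ and radius $1/(16R)$. For $\theta\in\Theta$ we have
$$
|\theta|\le\frac1{4R},\qquad\theta\cdot(c-b_R)\ge\frac{|c-b_R|}{8R}, \tag{11}
$$
and $1/4\le h_\theta\le9/4$ on $B_R$. On configurations contained in $B_R$, the density of $\mathbb P$ with respect to $\mathbb P_\theta$ is
$$
L_\theta(\xi)=\exp\Big(\int_{B_R}h_\theta\,d\nu-\lambda\Big)\Big/\prod_{x\in\xi}h_\theta(x).
$$
It can be computed from the truncated moments in Definition 2.2.

**Lemma 3.1** *If $\theta\in\Theta$, $y=c-S(\xi)$, and $(\xi\cup\{y\},y)$ has type $(R,\ell)$, then*
$$
L_\theta(\xi)\le\bar L:=\exp\Big(5-\frac{H(R)}2-\frac{R^2}{16\rho^2}-\frac{|c-b_R|}{8R}\Big).
$$

*Proof* We use the elementary inequality
$$
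\log(1+\alpha+\beta)\ge\alpha-2\alpha^2+\beta/2\qquad\big(-\tfrac78\le\alpha\le\tfrac38,\ \ 0\le\beta\le1\big). \tag{12}
$$
It follows from $\log(1+\alpha)\ge\alpha-2\alpha^2$ and $\log(1+8\beta/11)\ge\beta/2$ on these ranges.

Take $\alpha=\theta\cdot x-|x|^2/(2R^2)$, so that $|\alpha|\le3|x|/(4R)$, and let $\beta$ be the last term of (10). We have $\sigma(\xi)\le R$. By (7), the jumps of $\xi$ in $B_\ell$ have squared norms summing to at least $R^2/8-\ell^2$. Summing (12) over $\xi$ gives
$$
\sum_{x\in\xi}\log h_\theta(x)\ge\theta\cdot(c-y)-\frac{13}8+\frac{R^2}{16\rho^2}-\frac12 .
$$
On the other hand,
$$
\int_{B_R}h_\theta\,d\nu-\lambda=\theta\cdot b_R-\nu(B_R^c)-\int_{B_R}\frac{|x|^2}{2R^2}\,d\nu+\frac{\operatorname{tr}V}{\rho^2}\le\theta\cdot b_R-\frac{H(R)}2+1 . \tag{13}
$$
Subtract, and use (11) together with $\theta\cdot y\le1/4$. □

Put $K=8\lambda g(\ell/2)\,\ell^2R^{-2}\bar L$. The trial of type $(R,\ell)$ runs as follows.

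1. Draw $u$ uniformly from the ball $U$ with center $c$ and radius $(d+2)\ell$, and run Algorithm 2.1.
2. If it returns $(\theta,\xi)$, put $y=c-S(\xi)$ and $\eta=\xi\cup\{y\}$.
3. If $(\eta,y)$ has type $(R,\ell)$, return $\eta$ with probability $\nu(y)\,w(\eta,y)\,L_\theta(\xi)/K$.

In all other cases nothing is returned. The ratio in the last step is at most one, by (8) and Lemma 3.1.

**Proposition 3.1** *This procedure is a trial for $\mu_c^{R,\ell}$ with constant*
$$
q_{R,\ell}(c)=\frac{K\,|U|}{|\Theta|\det(\ell^2I+V)}=\frac{K\,\big(16(d+2)\ell R\big)^d}{\det(\ell^2I+V)} . \tag{14}
$$

*Proof* Acceptance requires $|c-S(\xi)|\le\ell$. By (5), this forces $|u-c|\le(d+2)\ell$. The integral over $u\in U$ may therefore be extended to $\mathbb R^d$. By Theorem 2.1, the expectation of $F(\eta)$ on the event of acceptance is
$$
\frac{\det(\ell^2I+V)}{K\,|U|}\int_\Theta\mathbb E_\theta\big[L_\theta(\xi)\,\nu(y)\,w(\eta,y)\,F(\eta);\ \text{type }(R,\ell)\big]\,d\theta .
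$$
For every $\theta\in\Theta$, the inner expectation equals $\mu_c^{R,\ell}(F)$. □

**III: Trials for wide and long configurations.** In a wide configuration, the largest jump has norm at least $\sigma(\eta)/\sqrt{n_0}\ge n_0|c|$. Put
$$
q_{\rm wide}(c)=\lambda g(n_0|c|).
$$
Draw $\xi\sim\mathbb P$ and form $y$ and $\eta$ as in (2). If $\eta$ is wide, return it with probability $\nu(y)w(\eta,y)/q_{\rm wide}(c)$. This is a trial for $\mu_c^{\rm wide}$ with constant $q_{\rm wide}(c)$.

In a long configuration with $N$ jumps, the largest jump has norm at least $|c|/N$. Define
$$
g^\sharp(r)=(d+2)r^{-d-2}\int_0^rs^{d+1}g(s)\,ds,\qquad q_{\rm long}(c)=2\lambda e^\lambda n_0^{d+2}2^{-n_0}g^\sharp(|c|).
$$
Monotonicity of $g$ gives $g(r/N)\le N^{d+2}g^\sharp(r)$. Draw $\xi$ from the Poisson law with intensity $2\nu$, with respect to which $\mathbb P$ has density $e^\lambda2^{-N(\xi)}$. If $\eta$ is long, return it with probability
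$$
\nu(y)\,w(\eta,y)\,e^\lambda2^{-N(\xi)}/q_{\rm long}(c).
$$
This ratio is at most one, because $N^{d+2}2^{-N}$ decreases for $N\ge n_0$. We obtain a trial for $\mu_c^{\rm long}$ with constant $q_{\rm long}(c)$.

Fubini's theorem gives $\int g^\sharp(|c|)\,dc=\frac{d+2}2\|g\|_1$. By (1), $\lambda\|g\|_1\le An_0$, and also $e^\lambda\le e^{n_0/4}$. Hence
$$
\int\big(q_{\rm wide}(c)+q_{\rm long}(c)\big)\,dc\le CA . \tag{15}
$$

If one of the constants $q_\tau(c)$ vanishes, then so does $\mu_c^\tau$, and that type is omitted.

**Algorithm 3.1** (*Compound Poisson bridge to $c\neq0$*)

1. Compute $q_\tau(c)$ for the types long and wide and for the pairs in (9). Let $q(c)$ be their sum.
2. Choose a type $\tau$ with probability $q_\tau(c)/q(c)$ and run its trial. Repeat this step until a configuration is returned.
3. Place its jumps at independent uniform times in $[0,1]$.

It remains to bound $q$. The first step is to bound the determinant in (14) from below. For dyadic $s$ and $R$, put
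$$
\gamma(s)=\lambda g(s/2)s^{d+2},\qquad\Gamma(R)=\sum_{s\le R\text{ dyadic}}\gamma(s).
$$
Since $g(s/2)\le g(|x|)$ for $s/4<|x|\le s/2$, we have
$$
\Gamma(R)\le C\lambda\int_{B_R}|x|^2g(|x|)\,dx\le CR^2\big(\hat H(R)-\hat H(2R)\big). \tag{16}
$$

**Lemma 3.2** *Let $\ell\le R$ be dyadic and put $\Psi=(1+H(R))(1+R^2/\rho^2)$. For every unit vector $v$ and every $t\in\mathbb R$,*
$$
\ell^2+\int_{B_\ell}(v\cdot x-t)^2\,d\nu\ge\frac{\kappa\rho^2}{(A\Psi)^2}.
$$

*Proof* If $\ell^2\ge\rho^2/2$, there is nothing to prove. Assume that $\operatorname{tr}V\ge\rho^2/2$.

Let $m_s$ be the $\nu$-mass of the shell $B_s\setminus B_{s/2}$, and suppose that $m_s>0$. On this shell, $\nu(x)\le\gamma(s)s^{-d-2}$. The part of the shell where $|v\cdot x-t|\le\delta$ thus has mass at most $C\delta\gamma(s)s^{-3}$. Choose $\delta$ so that this bound equals $m_s/2$. The shell then contributes at least
$$
\delta^2m_s/2=\kappa(m_ss^2)^3/\gamma(s)^2
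$$
to the integral. Sum over dyadic $s\le\ell$ and apply Hölder's inequality. Since $\sum_{s\le\ell}m_ss^2\ge\operatorname{tr}V$, the integral is at least $\kappa(\operatorname{tr}V)^3/\Gamma(R)^2$. Finally, (16) gives $\Gamma(R)\le CAR^2(1+H(R))\le CA\rho^2\Psi$. □

We can now state the main result.

**Theorem 3.1** *Let $f$ be a probability density on $\mathbb R^d$ with a hat $g$, accessible as in Definition 2.2, and let $\lambda>0$. For every $c\neq0$ with $p(c)>0$, Algorithm 3.1 terminates almost surely and returns an exact bridge to $c$. Its expected cost $T(c)$ and the function $q$ satisfy*
$$
T(c)\le C_d\,(1+\lambda)\,\frac{q(c)}{p(c)},\qquad\int q(c)\,dc\le C_d\,A^{2d-1}.
$$
*Consequently, if the constant path is returned for $c=0$,*
$$
\mathbb E\,T(X_1)\le C_d\,A^{2d-1}(1+\lambda).
$$

*Proof* One pass through step 2 is a trial for $\sum_\tau\mu_c^\tau=\mu_c$ with constant $q(c)$. Hence $p(c)\le q(c)<\infty$. The number of passes is geometric with mean $q(c)/p(c)$, and the output has law $\mu_c/p(c)$.

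Step 1 and the choice of a type cost $O(\log^2n_0)$. Each trial draws at most three forward paths and processes them in linear time. Here we use Lemma 2.2 for the steering, and a weighted median for the threshold in (7). Wald's identity gives the bound on $T(c)$.

The largest eigenvalue of $\ell^2I+V$ is at least $\rho^2/d$. Lemma 3.2 with $t=0$ bounds the other $d-1$ eigenvalues. Therefore
$$
\frac{R^{2d}}{\det(\ell^2I+V)}\le CA^{2d-2}\Psi^{3d}\le CA^{2d-2}\exp\Big(\frac{H(R)}4+\frac{R^2}{16\rho^2}\Big).
$$
Insert this in (14), sum over $\ell\le R$, and use (16). This gives
$$
\sum_{\ell\le R}q_{R,\ell}(c)\le CA^{2d-2}\big(\hat H(R)-\hat H(2R)\big)\,e^{-H(R)/4}\,R^{-d}e^{-|c-b_R|/(8R)} . \tag{17}
$$
The integral of $R^{-d}e^{-|c-b_R|/(8R)}$ over $c$ is a constant. Moreover, $H\ge\hat H/A-1$, and $\hat H$ is nonincreasing. Thus
$$
\sum_{R\text{ dyadic}}\big(\hat H(R)-\hat H(2R)\big)e^{-H(R)/4}\le e^{1/4}\int_0^\infty e^{-s/(4A)}\,ds=4e^{1/4}A .
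$$
Together with (15), this proves the bound on $\int q$. Integrating $T(c)$ against $p(c)\,dc$ gives the last assertion. □

Writing down the jumps already takes $\lambda$ operations on average. The order $1+\lambda$ is therefore optimal whenever $A_*<\infty$.

### 3.2 An additional Brownian component

**Corollary 3.1** *In the setting of Theorem 3.1, let $Y=X+sW$, where $s>0$ and $W$ is an independent standard Brownian motion in $\mathbb R^d$. Allow the calls of Definition 2.2 for Gaussian densities as well. Then the bridge of $Y$ to any $c\ne0$ can be simulated exactly at $k$ given times. The expected cost, averaged over the law of $Y_1$, is at most $C_d\big(A^{2d-1}(1+\lambda)+k\big)$.*

*Proof* Let $\varphi$ be the density of $sW_1$. The intensity $\nu+\varphi$ has total mass $\lambda+1$ and lies under the radially nonincreasing function $\lambda g+\varphi$. Its constant in Definition 2.1 is at most $A$. Let $q'$ be the corresponding function from Theorem 3.1.

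Run a trial for this intensity. Color each returned jump $x$ red with probability $\varphi(x)/(\nu(x)+\varphi(x))$, and accept if exactly one jump is red. Expanding the product in the definition of $\mu_c$ shows that, on acceptance, the uncolored jumps have the subprobability law
$$
e^{-1}\varphi(c-S(\xi))\,\mathbb P(d\xi)/q'(c).
$$
This is proportional to the law of the jumps of $Y$ given $Y_1=c$. The average number of trials is at most $e\int q'$. Use the red jump as the value of $sW_1$ and insert a Brownian bridge. The jump times can be generated in increasing order and merged with the ordered list of observation times in linear time. □

### 3.3 Random walk bridges

If the fine time scale is discrete, the number of steps is fixed. Rejecting compound Poisson bridges until they have $n$ jumps would lose a factor $\sqrt n$. We avoid this loss by steering the number of jumps along with their sum.

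**Theorem 3.2** *Let $f$ and $g$ be as in Theorem 3.1, let $n\ge1$, and define $A$ with $\lambda=n$. For every $c\neq0$ with $f^{*n}(c)>0$, one can sample exactly $n$ independent vectors with density $f$, conditioned to have sum $c$. The expected cost, averaged over $c$ with density $f^{*n}$, is at most $C_dA^{2d+1}n$.*

*Proof* Take $\lambda=n$ and restrict $\mu_c$ to $\{N=n\}$. The restricted measure has mass $\pi_nf^{*n}(c)$, where $\pi_n=e^{-n}n^n/n!\ge1/(3\sqrt n)$. After normalization and a uniform random ordering, it is the required law. It suffices to construct trials whose constants have total integral at most $CA^{2d+1}/\sqrt n$.

Long configurations do not occur. In the wide trial, draw exactly $n-1$ jumps. Since $\mathbb P(N=n-1)=\pi_n$, its constant becomes $\pi_nq_{\rm wide}(c)$, which has integral at most $\pi_nA\le A/\sqrt n$.

For type $(R,\ell)$, add to (10) a parameter $\theta_0$ with $|\theta_0|\le1/(8\sqrt n)$. This is Algorithm 2.1 with $z(x)=(x,\ell)$ and parameter $(\theta,\theta_0/\ell)$. The new parameter set $\tilde\Theta$ has volume $\kappa R^{-d}/(\ell\sqrt n)$. Draw the level from the ball $\tilde U$ with center $(c,(n-1)\ell)$ and radius $2(d+2)\ell$. Accept as before, with the extra requirement $N(\xi)=n-1$.

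We check that Lemma 3.1 still holds. In (12), the quantity $\alpha$ gains the term $\theta_0$, and now $2\alpha^2\le9|x|^2/(4R^2)+1/(16n)$. Hence
$$
\sum_{x\in\xi}\log h_\theta(x)\ge\theta\cdot(c-y)+\theta_0(n-1)-\frac{11}4-\frac1{16}+\frac{R^2}{16\rho^2}-\frac12 .
$$
The left side of (13) gains $\theta_0(n-\nu(B_R^c))$. The net contribution of the terms linear in $\theta_0$ is thus at most $(1+\nu(B_R^c))/8$. Its second part is absorbed by the slack $\nu(B_R^c)/2$ in (13). The remaining numerical terms add up to less than $5$.

By (5), levels outside $\tilde U$ cannot lead to acceptance. The proof of Proposition 3.1 therefore gives a trial with constant
$$
\tilde q_{R,\ell}(c)=\frac{K|\tilde U|}{|\tilde\Theta|\,\Delta}=\frac{CK(\ell R)^d\ell^2\sqrt n}{\Delta},\qquad
\Delta=\det\Big(\ell^2I+\int_{B_\ell}zz^\top d\nu\Big).
$$
Put $m=\nu(B_\ell)$. The last diagonal entry of the matrix is $\ell^2(1+m)$. At a unit vector $v$, the quadratic form of its Schur complement equals
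$$
\min_{t\in\mathbb R}\Big(\ell^2(1+t^2)+\int_{B_\ell}(v\cdot x+t\ell)^2d\nu\Big)\ge\frac{\kappa\rho^2}{(A\Psi)^2},
$$
by Lemma 3.2. Furthermore, $n-m\le R^2H(R)/\ell^2$ and $\rho^2\le\ell^2(1+m)$, which give $n\le(1+m)\Psi$. Consequently,
$$
\Delta\ge\kappa\,\ell^2n\,R^{2d}A^{-2d}\Psi^{-3d-1}.
$$
The power of $\Psi$ is absorbed by $\bar L$ as before. So (17) holds for $\tilde q_{R,\ell}$ with $A^{2d}/\sqrt n$ in place of $A^{2d-2}$. The summation over $R$ is unchanged. □

### 3.4 Lower bounds

**Theorem 3.3** *Let $d=1$ and $\lambda=1$. Consider any algorithm that knows $g$ and $c$, accesses $f$ only through Definition 2.2, and is exact for all densities $f$ with hat $g$ and all $c\ne0$ with $p(c)>0$.*

(a) *Let $g=10m\,\mathbf 1_{(0,2]}$ with $m$ a sufficiently large integer, so that $A\le40m$. For some $f$, the expected number of calls, averaged over the law of $X_1$, is at least $\kappa m$.*

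(b) *Let $g=\mathbf 1_{(0,3]}$, so that $A\le6$. The expected number of calls is unbounded over the pairs $(f,c)$.*

*Proof* For $i=1,\dots,m$, put $t_i=1+i/m$. Let $\varphi_i$ be the mixture of two uniform densities of width $1/(10m)$, with centers and weights
$$
\frac12-\frac{t_i}5,\quad\frac12+\frac1{5t_i}\qquad\text{and}\qquad\frac1{1+t_i^2},\quad\frac{t_i^2}{1+t_i^2}.
$$
These densities are supported in $(0,1)$, are bounded by $10m$, and all have the same mean and variance. Both centers decrease by at least $1/(20m)$ when $i$ increases by one.

Divide $(1,2]$ into $2m^4$ equal cells. Give each c an independent uniform label $i$, and put a rescaled copy of $\varphi_i$ with mass $1/(2m^4)$ in it. This defines a random density $f\le10m$ with $\mathbb Ef(x)\le C$.

Fix $c\in(2,3)$, and call $(x,c-x)$ a *valid pair* if $f(x)f(c-x)>0$. Each call can be answered by revealing the label of at most one cell. For the moments, this holds because complete cells contribute known amounts. Reveal also the labels of the two cells that contain the output pair.

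A newly revealed label is uniform and independent of the past. The interior of its cell is mapped by $x\mapsto c-x$ into at most two cells. By the spacing of the centers, the new label creates a valid pair with an already revealed cell, or within its own cell, with probability at most $C/m$. Therefore
$$
\Pr(\text{a valid pair is returned within }Q\text{ calls})\le C(Q+2)/m . \tag{18}
$$

A bridge to $c\in(2,3)$ consists of a valid pair, and $p(c)=f*f(c)/(2e)$. Hence $\int_2^3p\ge1/(8e)$. We also have $\mathbb E\,p(c)^2\le C$. Indeed, $\mathbb E[f(x)f(c-x)f(x')f(c-x')]\le C$ unless two of the four points share a cell. The exceptional pairs $(x,x')$ have area $O(m^{-4})$, and on them the product is at most $(10m)^4$.

(a) By (18) and the Cauchy–Schwarz inequality, the probability that $X_1\in(2,3)$ and the algorithm stops within $Q$ calls is at most $C\sqrt{(Q+2)/m}$. For $Q=\kappa m$, with $\kappa$ small and $m$ large, this is at most $1/(16e)$. The average number of calls is then at least $Q/(16e)$, and the same holds for some realization of $f$.

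(b) The two moment bounds on $p$ give a point $c\in(2,3)$ with $\Pr(f*f(c)>0)\ge\kappa$. Put $f_\varepsilon=\varepsilon f+(1-\varepsilon)\mathbf 1_{(-3,-2)}$. For small $\varepsilon$ it has the required hat, and (18) still applies.

Under $f_\varepsilon$, valid pairs have $\mu_c$-mass $\varepsilon^2f*f(c)/(2e)$. Every other way of reaching $c$ needs at least three positive jumps, and has total mass $O(\varepsilon^3)$. There are finitely many realizations of $f$. For small $\varepsilon$, the bridge is therefore a valid pair with probability at least $1/2$ whenever $f*f(c)>0$.

By (18), for one such $f$ and a sufficiently small constant $\kappa'$, a valid pair is returned within $\kappa'm$ calls with probability at most $1/4$. The expected number of calls is then at least $\kappa'm/4$. Finally, $m$ can be arbitrarily large. □

## 4 Illustration for common jump models

### 4.1 Choice of the hat

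The cost in Theorem 3.1 is linear in $\lambda$ as soon as $A_*<\infty$. The algorithm itself does not need to know $A$ or $A_*$.

**Proposition 4.1**

(a) *If $f$ is radially nonincreasing, then $g=f$ gives $A_*=1$.*

(b) *If $d=1$ and $f$ is nonincreasing in $|x|$ on each half-line, then some hat has $A_*=2$.*

(c) *If $d=1$ and $f$ is bounded and unimodal with mode $x_0$, then some hat has $A_*\le2+72|x_0|\sup f$.*

(d) *If $\int|x|^2g(|x|)\,dx<\infty$, then $A_*<\infty$.*

(e) *If $\int_{|x|>r}g(|x|)\,dx\le A_0\int_{|x|>r}f(x)\,dx$ for all $r>0$, then $A_*\le A_0$.*

(f) *For a finite mixture of densities, the same mixture of their hats has $A_*$ at most the largest value among the components.*

*Proof* Parts (a) and (f) are immediate. For (b), take $g(r)=f(r)+f(-r)$.

For (c), assume $x_0>0$, and replace the hat from (b) by $2\sup f$ on $(0,x_0]$. Then
$$
\hat H(r)\le2H(r)+4\lambda x_0\sup f\cdot\min(1,x_0^2/r^2).
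$$
The interval $[-x_0/3,x_0/3]$ has no more mass than $[x_0/3,x_0]$, and hence mass at most $1/2$. Thus $H(r)\ge\frac\lambda{18}\min(1,x_0^2/r^2)$.

In (d), both $H/\lambda$ and $\hat H/\lambda$ are bounded above and below by multiples of $\min(1,r^{-2})$. For (e), write $\min(1,|x|^2/r^2)$ as a mixture of the indicators of $\{|x|>s\}$. □

Parts (b), (c) and (f) cover the three families treated in [10]. They also cover lognormal, Weibull, Pareto and Student jumps, and all finite mixtures of these. Part (d) covers every measurable density with $f(x)\le C_0(1+|x|)^{-d-2-\varepsilon}$, however irregular.

*Remark* (*Infinite activity*) Let $\nu_0$ be a Lévy density on the line that is nonincreasing in $|x|$ on each half-line. Delete the jumps with $|x|\le\varepsilon$, and assume that $\nu_0(\pm\varepsilon)\le K_0\,\nu_0(\pm2\varepsilon)$. Take $\lambda g(r)=\nu_0(r\vee\varepsilon)+\nu_0(-(r\vee\varepsilon))$. Part (e) gives $A_*\le2+2K_0$. For stable and classical tempered stable processes, the cost per jump is thus bounded as $\varepsilon\to0$. This statement concerns bridges of the truncated process only.

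### 4.2 Use on a scenario lattice

A lattice needs transition weights as well as expected costs along its arcs. Both come from the same trials. Let $F$ be a bounded cost functional of the path, and run $M$ independent passes through step 2 of Algorithm 3.1, assigning jump times on acceptance. Put
$$
\hat Y(c)=\frac{q(c)}M\sum_{\text{accepted paths}}F(\text{path}).
$$

**Corollary 4.1** *In the setting of Theorem 3.1, $\hat Y(c)$ is an unbiased estimator of $Y(c)=p(c)\,\mathbb E[F\mid X_1=c]$ for each $c\ne0$, and*
$$
\int\mathbb E\,\big|\hat Y(c)-Y(c)\big|\,dc\le\|F\|_\infty\sqrt{C_dA^{2d-1}/M}.
$$

*Proof* Unbiasedness is the defining property of a trial. The variance is at most $\|F\|_\infty^2\,p(c)q(c)/M$. Now apply the Cauchy–Schwarz inequality and Theorem 3.1. □

The choice $F=1$ estimates the transition density. If the increments of the lattice form a uniformly shifted grid of mesh $\delta$, the same bound holds for the expectation of $\delta^d\sum_c|\hat Y(c)-Y(c)|$. For deterministic nodes, the following pointwise bound is available.

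**Corollary 4.2** *Let $f$ be bounded, with mean $\bar x$, and let its hat have a finite second moment. For every $K_0$ there are $C'$ and $\lambda_0$, depending on $f$, $g$ and $K_0$, such that $T(c)\le C'\lambda$ whenever $\lambda\ge\lambda_0$, $|c|\ge1$ and $|c-\lambda\bar x|\le K_0\sqrt\lambda$.*

*Proof* Here $H(R)$ and $\hat H(R)$ are comparable to $\lambda\min(1,R^{-2})$. Summing (17) over dyadic $R\ge1/n_0$ gives $O(\lambda^{-d/2})$. Since $g(r)\le g^\sharp(r)=O(r^{-d-2})$, the wide and long constants are of smaller order.

For a bounded density with finite second moment, the density of the standardized sum converges uniformly to the Gaussian density [4, Theorem 19.1]. Apply this to the terms of $p(c)$ with $|n-\lambda|\le\sqrt\lambda$. It follows that $p(c)$ is bounded below by a multiple of $\lambda^{-d/2}$. □

### 4.3 Comparison with other simulation approaches

- *Explicit convolutions.* When they are available, the methods of [3,10] are simpler and should be preferred. Algorithm 3.1 replaces the convolution powers by truncated moments of a single jump.
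- *Closing the gap without steering.* Letting the last jump close the gap has acceptance probability of order $\lambda^{-d/2}$ in the setting of Corollary 4.2. Steering lowers the cost from order $\lambda^{1+d/2}$ to order $\lambda$.
- *Parameter adjustment.* The general formulas of [12] give weighted samples, and exact sampling requires a bound on the weights. Here Theorem 2.1 makes the Jacobian constant, and Lemma 3.1 bounds the remaining weight.

## 5 Conclusion

We have shown that exact compound Poisson and random walk bridges can be simulated without convolution powers, for every jump density under an integrable, radially nonincreasing hat. The method needs draws, density values and truncated moments. When the hat fits at all scales, in the sense that $A_*<\infty$, the cost averaged over the terminal value is a constant multiple of the cost of a forward path. This makes the multiscale framework available for heavy-tailed, irregular and multivariate jump laws.

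The result has limitations. It concerns finite jump activity, and we do not know whether the truncated moments can be dispensed with. The exponents of $A$ for $d\ge2$ and for random walks are not claimed to be optimal. The numerical constants were chosen to keep the proofs short and are large, and we have not tested the algorithm numerically.

## Appendix

### Solving the steering problem in linear time

We use the following result of Megiddo [13]. For each dimension $k$ there are constants $a_k$ and $\beta_k>0$ with this property. Suppose that $n$ hyperplanes in $\mathbb R^k$ are given, and that an oracle reports the position of an unknown point relative to any queried hyperplane. Then $a_k$ queries and $O(n)$ further operations determine the position of the point relative to at least $\beta_kn$ of the given hyperplanes. Zemel [17] applies this to related piecewise linear problems.

*Proof of Lemma 2.2* Consider a strictly convex quadratic function plus $n$ positive parts of affine functions, restricted to an affine subspace of dimension $k\le D$. Assume that at most $D$ of the kink hyperplanes pass through any point. Let $t_k(n)$ be the cost of finding the minimizer. Terms that are affine on the subspace can be merged into the quadratic function.

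To answer a query, minimize over the queried hyperplane, at cost $t_{k-1}(n)$. At the resulting point, the subdifferential within the subspace is a point plus at most $D$ segments. It is found in time $O(n)$, and its element of least norm in constant time. If that element is zero, we have found the minimizer. Otherwise its negative is a descent direction, which by convexity points to the side containing the minimizer.

After $a_k$ queries, the minimizer has been located relative to $\beta_kn$ hyperplanes, and it lies on at most $D$ of them. Replace each of the other located terms by its affine piece near the minimizer, and merge it into the quadratic function. The objective stays strictly convex and is unchanged near the minimizer, so the minimizer stays the same.

For bounded $n$, enumerate the possible sets of tight terms and the signs of the others. For larger $n$,
$$
t_k(n)\le a_k\,t_{k-1}(n)+Cn+t_k\big((1-\beta_k/2)n\big).
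$$
Induction on $k$ gives $t_k(n)\le C(1+n)$. □
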